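# A stable cycle of almost full cooperation in a long-delayed feedback-evolving game with moderate resource growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the feedback-evolving game of Yan, Chen, Qiu and Szolnoki, cooperators return a share of their harvest to a common resource after a delay $\tau$, and a long delay destabilizes the coexistence of strategies. We ask how much cooperation is left in the resulting oscillations. Whenever the coexistence state exists, we show that mean cooperation exceeds its equilibrium value by a fixed multiple of the variance of the resource. Our main result concerns a moderately growing resource, which survives under full cooperation but declines exponentially under full defection. For every positive punishment below the threshold for full cooperation, and all sufficiently long delays, we prove that there is a stable cycle on which the mean fraction of defectors is of order $1/\tau$. Its period is asymptotic to $C\tau^2$ with an explicit constant $C$. In the same regime we prove a lower bound on mean defection for all interior solutions. Its leading term does not depend on the punishment, and we determine exactly when the cycle attains it. For a rapidly growing resource with a coexistence state, mean cooperation instead stays bounded away from one at all delays.

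*Keywords*: cooperation, common-pool resource, feedback-evolving game, long delay, relaxation oscillation

## 1. Introduction

People who share a renewable resource change its state, and its state changes their incentives. Feedback-evolving games describe this loop by coupling a replicator equation to an equation for the resource [1, 2]. In such models the success of punishment depends on how fast the resource regenerates [3].

Yan *et al* [4] added a delay between a cooperator's reinvestment and its effect. When the reinvestment is proportional to the harvest, they found a Hopf bifurcation of the coexistence state, with similar behavior for moderately and rapidly growing resources. Delay-induced cycles have also been studied in replicator–mutator dynamics [5] and in other eco-evolutionary games [6, 7], chiefly by local analysis and simulation. It is further known that strategy-dependent delays can move the stationary level of cooperation [8], and that fluctuating payoffs can favor cooperators [9].

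These works do not tell us whether the delay in [4] helps or harms cooperation in the long run. It moves no equilibrium, and section 3.3 of [4] states that the oscillations keep the equilibrium values as their time averages. Local analysis cannot test this far from the bifurcation. The general theory of periodic orbits at long delay [10, 11] does not settle it either, since it treats orbits whose period stays fixed as the delay grows.

Here we show that oscillations preserve the mean resource level but raise mean cooperation. For moderate growth the effect is as large as it can be. However weak the punishment, a sufficiently long delay creates a stable cycle on which mean cooperation is $1-O(1/\tau)$. We compute the leading terms of its period, its mean defection and its depth of depletion. We also show that no interior solution improves on the order $1/\tau$. For rapid growth, mean cooperation cannot approach one in the coexistence region, so the two regimes differ sharply at long delays.

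## 2. Model and Methods

Let $x$ be the fraction of cooperators and $y$ the amount of resource. The model with proportional reinvestment [4] is

$$
\begin{aligned}
\dot x&=x(1-x)\left(p\beta-\frac{\alpha b_{\rm m}y}{R_{\rm m}}\right),\\
\dot y&=ry\left(1-\frac{y}{R_{\rm m}}\right)-e_Dy+\alpha e_D\,x_\tau y_\tau ,
\end{aligned}\tag{1}
$$

where $g_\tau(t)=g(t-\tau)$. Here $r$ is the intrinsic growth rate, $R_{\rm m}$ the carrying capacity, $b_{\rm m}$ the maximal individual harvest, $\alpha\in(0,1]$ the reinvested share and $p\beta>0$ the expected fine. For a population of size $N$, the net extraction rates of defectors and cooperators are $e_D=Nb_{\rm m}/R_{\rm m}$ and $e_C=(1-\alpha)e_D$. A solution is *interior* if its history on $[-\tau,0]$ is continuous with $0<x<1$ and $y>0$.

For $r>e_C$, full cooperation supports the resource level $y_C=R_{\rm m}(1-e_C/r)$. Put $v=y/y_C$, $u=\log[x/(1-x)]$ and

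$$
\mu=e_D-r,\qquad \nu=r-e_C,\qquad \gamma=\mu+\nu=\alpha e_D,
$$

$$
k=\alpha b_{\rm m}(1-e_C/r),\qquad a=p\beta,\qquad b=k-a,\qquad \theta=a/k .
$$

Then (1) becomes

$$
\dot u=a-kv,\qquad \dot v=-f(v)+\gamma x_\tau v_\tau,\qquad f(v)=\mu v+\nu v^2. \tag{2}
$$

Full cooperation is asymptotically stable when $p\beta>k$ [4], so $\theta$ measures the punishment relative to this threshold. The coexistence state is $(x,v)=(K,\theta)$ with $K=(\mu+\nu\theta)/\gamma$. It exists when

$$
r>e_C\quad\text{and}\quad 0<K<1. \tag{3}
$$

We write $\langle g\rangle=t^{-1}\int_0^t g$. For a periodic solution the average is taken over one period.

Time averages are computed by Volterra's method [12]. For the long cycle, we regard position within a delay interval as a spatial variable, as in [13]. Recovery of the resource then resembles Fisher–KPP propagation, which we treat by large deviations in the spirit of [14, 15]; see [16] for a related limit in a delayed reaction–diffusion equation. Stability comes from a contracting return map, a method used for other delay equations in [17].

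## 3. Results

We begin with an identity valid at every delay, proved in appendix A.

**Theorem 1.** *Assume (3). For every $\tau>0$ and every interior solution,*

$$
\langle v\rangle=\theta+O(1/t),\qquad
\langle x\rangle=K+\frac{\nu}{\gamma\theta}\left\langle (v-\theta)^2\right\rangle+O(1/t). \tag{4}
$$

*In particular, $\langle x\rangle>K$ on every nonconstant interior periodic solution.*

The statement on averages in [4] is therefore correct for the resource but not for cooperation. The possible size of the gain depends on the growth rate.

### 3.1. Slowly growing resource pool

For $r\le e_C$ there is no coexistence state, and the delay does not affect the outcome. The quadratic loss keeps $y$ bounded. Choose times tending to infinity along which $y\to\bar y=\limsup y$ and $\dot y\to0$. Then (1) gives $r\bar y^2/R_{\rm m}\le(r-e_C)\bar y$. Hence $y\to0$, and then $x\to1$, on every interior solution.

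### 3.2. Moderately growing resource pool

Let $e_C<r<e_D$ and $0<p\beta<k$, so that $\mu,\nu,a,b>0$. Set

$$
\ell=\log(\gamma/\mu),\qquad L=b/a=(1-\theta)/\theta .
$$

Informally, the cycle runs as follows. Defectors take over a rich resource, which earlier reinvestments support for one more delay. The resource then falls to a level exponentially small in $\tau$. Reinvestment now costs almost nothing, so even a small fine restores cooperation. However, the depleted resource grows only by a factor of about $e^\ell$ per delay. Recovery thus takes of order $\tau$ delays, during which almost everyone cooperates.

The depth of the collapse varies across a delay interval. To describe it, define for $\sigma\ge0$

$$
\begin{aligned}
h(\sigma)&=\min(b,\mu)\min(\sigma,1)+\mu(\sigma-1)_+,\\
W(\sigma)&=h(\sigma)+a\sum_{j\ge0}(L-\sigma-j)_+ ,
\end{aligned}\tag{5}
$$

where $(z)_+=\max(z,0)$. Let

$$
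V(s)=\min\{W(\sigma):\sigma\ge0,\ \sigma-s\in\mathbb Z\}.
$$

This function is positive, piecewise linear and $1$-periodic. Denote its minimum and maximum by $V_-$ and $V_+$. With $I(z)=z-1-\log z$, put

$$
\Phi(\rho,s)=\min_{z>0}\left[V\!\left(s-\frac{\rho(z-1)}{\mu}\right)+\rho I(z)\right]-\ell\rho,\qquad \rho>0 . \tag{6}
$$

For each $s$ this has exactly one zero $\rho_*(s)$, a recovery time in units of $\tau^2$. Finally, let

$$
C=\frac1{1-\theta}\int_0^1\rho_*(s)\,ds . \tag{7}
$$

**Theorem 2.** *Fix all parameters except $\tau$, with $e_C<r<e_D$ and $0<p\beta<k$. There are $\tau_0,\delta_1>0$ such that, for every $\tau\ge\tau_0$, system (1) has an orbitally asymptotically stable interior periodic solution. Its orbit attracts every solution whose history satisfies $1-\delta_1\le x<1$ and $1-\delta_1\le v\le1$. As $\tau\to\infty$:*

1. *Its minimal period is $T=(C+o(1))\tau^2$.*
2. *Its mean fraction of defectors is $\langle1-x\rangle=(1+o(1))/(\theta C\tau)$.*
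3. *Its lowest resource level is $\min v=\exp[-V_+\tau+O(\log\tau)]$. For fixed $\varepsilon\in(0,\frac12)$, the fractions of the period with $v<\varepsilon$ and with $v>1-\varepsilon$ tend to $1-\theta$ and $\theta$, respectively.*

The proof is in appendix B. The next theorem, proved in A3 and B1, compares this cycle with all other solutions, periodic or not.

**Theorem 3.** *Let the parameters be as in Theorem 2.*

1. *There is a constant $A_0$ such that, for all sufficiently large $\tau$, every interior solution satisfies*

$$
\liminf_{t\to\infty}\langle1-x\rangle\ \ge\ \frac{2\ell}{k\tau+A_0\log\tau}. \tag{8}
$$

2. *We have $C\le k/(2\theta\ell)$, with equality if and only if $k/(p\beta)$ is an integer and $k-p\beta\le e_D-r$. In exactly these cases the cycle attains (8) to leading order.*

The leading term $2\ell/(k\tau)$ does not involve the punishment. Moreover, defection on the cycle need not decrease as the fine increases. If $k\le e_D-r$, each fine $p\beta=k/n$ with integer $n\ge2$ gives a smaller limit of $\tau\langle1-x\rangle$ than any fine in $(0,k)$ that is not of this form.

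For example, the parameters of figure 3 in [4] give $k=1/14$, $\theta=7/16$, $\mu=0.15$ and $\gamma=0.25$. The equilibrium fraction of defectors is $0.225$. Here $V_-=67a/49$, and the bounds in B1 give $0.148<C<0.160$. On the cycle, $\tau\langle1-x\rangle$ tends to a number between $14.3$ and $15.4$.

### 3.3. Rapidly growing resource pool

For $r>e_D$ the resource survives without reinvestment, and the deep collapse cannot occur. Under (3), we show in A2 that every interior solution, at every delay, satisfies

$$
\limsup_{t\to\infty}\langle x\rangle\le\frac K\theta
=1-\frac{(r-e_D)(1-\theta)}{\alpha e_D\,\theta}<1. \tag{9}
$$

Thus no delay can bring mean cooperation arbitrarily close to one in this regime.

## 4. Discussion

With moderate growth, a long delay can do what a weak fine alone cannot: make almost everyone cooperate almost all the time. This does not improve the commons. The mean resource level remains $\theta y_C$, and on the cycle the resource is nearly exhausted for a fraction of the time close to $1-\theta$. Below its threshold, the fine sets the mean resource level, while the delay sets the order of the least possible mean defection. High observed cooperation can therefore accompany long periods of depletion. The exponentially small minimum in Theorem 2 also quantifies the concern in [4] that oscillations expose small systems to extinction.

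These conclusions concern the deterministic model, and we have not estimated $\tau_0$. We do not claim that the cycle attracts all nonstationary solutions, or that it lies on the Hopf branch of [4]. The long-delay dynamics at the border $r=e_D$ also remains open.

## Appendix A. Time averages

### A1. Bounds on solutions

**Lemma 1.** *Assume (3). On every interior solution, $u$ and $\log v$ are bounded for $t\ge0$. For all large $t$ we have $v<1$ and $\mu+\nu v>0$. If $v\le1$ on $[-\tau,0]$, then $v\le1$ at all later times.*

**Proof.** Since $\dot v\ge-f(v)$, $v$ stays positive. If $M\ge1$ bounds its history, then $f(M)\ge\gamma M$, so $v\le M$ always. Hence $\dot u$ is bounded, the solution is global, and $\dot v\ge-(|\mu|+\nu M)v$.

*Lower bound on $u$.* Since $f(\theta)=\gamma K\theta>0$, choose $\theta'\in(0,\theta)$ with $f(\theta')>0$. Consider a time interval on which $x\le f(\theta')/(2\gamma M)$. After its first delay, $\dot v\le-f(\theta')/2$ whenever $v\ge\theta'$. Within a bounded time, therefore, $v\le\theta'$, and $u$ increases for the rest of the interval. So $u$ is bounded below.

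*Lower bound on $v$.* Suppose that $v$ reaches every small level $\varepsilon$, first at time $t_\varepsilon$. By the lower bound on $\dot v/v$, we have $v\le\theta/2$ on an interval ending at $t_\varepsilon$ whose length tends to infinity as $\varepsilon\to0$. As $u$ is bounded below, $x(t_\varepsilon-\tau)\to1$. For small $\varepsilon$ this gives the contradiction

$$
\dot v(t_\varepsilon)\ge\varepsilon[\gamma x(t_\varepsilon-\tau)-\mu-\nu\varepsilon]>0.
$$

*Upper bound on $u$.* Let $\varepsilon$ be a positive lower bound for $v$. Choose $\theta''\in(\theta,1)$ and $x_0<1$ with $\gamma x_0>\mu+\nu\theta''$. By compactness there is $\eta>0$ such that $\gamma x_0v_0-f(v)\ge\eta$ whenever $\varepsilon\le v_0\le\theta''$ and $v_0\le v\le v_0+\eta$. While $x\ge x_0$, a lower bound $v_0$ thus improves to $v_0+\eta$ within time $\tau+1$. After a bounded time, $v\ge\theta''$ and $u$ decreases. So $u$ is bounded above.

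Finally, take times along which $\dot v\to0$ and $v$ approaches its upper limit $\overline v$ or its lower limit $\underline v$. They give $f(\overline v)<\gamma\overline v$ and $f(\underline v)>0$. Hence $\overline v<1$ and $\mu+\nu\underline v>0$. ∎

### A2. Proof of Theorem 1 and of (9)

The functions $u$, $\log(1-x)$ and $v$ are bounded, and $\frac{d}{dt}\log(1-x)=-x(a-kv)$. Averaging their derivatives gives, up to errors $O(1/t)$,

$$
\langle v\rangle=\theta,\qquad \langle xv\rangle=\theta\langle x\rangle,\qquad \langle f(v)\rangle=\gamma\langle xv\rangle .
$$

Thus $\gamma\theta\langle x\rangle=\mu\theta+\nu\langle v^2\rangle+O(1/t)$, which is (4). Equivalently,

$$
\nu\langle v(1-v)\rangle=\gamma\theta\langle1-x\rangle+O(1/t). \tag{A.1}
$$

A periodic solution with zero variance has $v\equiv\theta$, and is then constant. Finally, Lemma 1 gives $f(v)\le\mu+\nu v$ for large $t$. Averaging this inequality yields (9). ∎

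### A3. Proof of Theorem 3(1)

Shift time so that $v\le1$. The errors $O(1/t)$ may depend on the solution and on $\tau$. All other constants depend on neither.

By (2) and the inequality $\log(1+z)\le z$,

$$
\log x_\tau+\log\frac{v_\tau}{v}+\log\frac{\gamma}{\mu+\nu v}
=\log\left(1+\frac{\dot v}{f(v)}\right)\le\frac{\dot v}{f(v)} .
$$

The right side is the derivative of a bounded function, so its average is $O(1/t)$. The average of $\log(v_\tau/v)$ is also $O(1/t)$. The error bound for linear interpolation on $[0,1]$ gives

$$
\log\frac{\gamma}{\mu+\nu v}\ge\ell(1-v)-\frac{\nu^2}{2\mu^2}v(1-v).
$$

Using (A.1), we obtain

$$
\ell(1-\theta)\le\langle-\log x\rangle+O(1)\langle1-x\rangle+O(1/t). \tag{A.2}
$$

Put $Z=(-u-\log\tau)_+$. Considering $u\ge0$ and $u<0$ separately shows that

$$
-\log x\le Z+2(1+\log\tau)(1-x).
$$

Let $(t_1,t_2)$ be a component of $\{Z>0\}$ with $Z(t_1)=0$. On it, $x<1/\tau$ and $-a\le\dot Z=kv-a\le b$. Put $\tau'=\tau+\mu^{-1}\log\tau$. On the part of the component before $t_1+\tau'$, the mean of $Z$ is at most $b\tau'/2$.

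From $t_1+\tau$ to $t_2$ we have $\dot v\le-\mu v+\gamma/\tau$. On the part after $t_1+\tau'$, therefore, $v=O(1/\tau)$ and $\dot Z=-a+O(1/\tau)$. This part has length at most $b\tau'/a+O(1)$. Since $Z(t)\le a(t_2-t)$, the mean of $Z$ there is at most $b\tau'/2+O(1)$.

The components have bounded length, so those cut by the ends of $[0,t]$ contribute $O(1/t)$. As $1-x>1-1/\tau$ on each component,

$$
\langle-\log x\rangle\le\left(\tfrac12b\tau+O(\log\tau)\right)\langle1-x\rangle+O(1/t).
$$

Together with (A.2) and $b=k(1-\theta)$, this proves (8). ∎

## Appendix B. The cycle at long delay

We assume the hypotheses of Theorem 2 and take $\tau$ large. All solutions considered have $v\le1$. The letter $c$ denotes a positive constant, independent of $\tau$ and of the solution, which may decrease from line to line.

### B1. The profile and the period constant

The inequality in the next lemma ensures that the resource recovers completely before defectors return.

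**Lemma 2.** *The function $V$ is continuous, positive and piecewise linear, and $V_->(1-\theta)V_+$.*

**Proof.** The function $W$ is convex, piecewise linear and tends to infinity. Also $W(1)-W(0)=\min(b,\mu)-b\le0$. Hence $V(s)=\min_{j\ge0}W(s+j)$ on the closed interval $[0,1]$, which gives continuity and piecewise linearity.

Let $c_0=\min(a,b,\mu)$. Then $W(\sigma)\ge c_0\sigma+c_0(L-\sigma)_+\ge c_0L$. Since $1+1/L=1/(1-\theta)$, it suffices to show that $V_+-V_-<c_0$.

If $b\le\mu$, then $W(0)=W(1)$, and convexity gives $V=W$ on $[0,1]$. Let $\zeta=L-\lfloor L\rfloor$. The slope of $V$ is $-a(1-\zeta)$ on $(0,\zeta)$ and $a\zeta$ on $(\zeta,1)$. Thus

$$
V_+-V_-=a\zeta(1-\zeta)<a\min(1,L)=c_0.
$$

If $b>\mu$, the smallest minimizer $\sigma_*$ of $W$ is positive. The slope of $W$ never exceeds $\mu$, and it changes only by jumps of size $a$ at points one unit apart. It is negative just before $\sigma_*$, so it is at most $\min(a,\mu)=c_0$ on $(\sigma_*,\sigma_*+1)$. Every $s$ has a representative modulo one in $[\sigma_*,\sigma_*+1)$. Hence $V(s)<V_-+c_0$. ∎

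Substitute $d=\rho(z-1)$ in (6). The quantity $\rho I(1+d/\rho)$ is nonincreasing in $\rho$, because $I$ is convex and $I(1)=0$. The range $d>-\rho$ also grows with $\rho$. So the continuous function $\Phi$ is strictly decreasing in $\rho$. Since $V_--\ell\rho\le\Phi(\rho,s)\le V(s)-\ell\rho$, its zero $\rho_*(s)$ exists, is unique and continuous in $s$, and satisfies

$$
V_-\le\ell\rho_*(s)\le V(s). \tag{B.1}
$$

**Proof of Theorem 3(2).** By (B.1) and (5),

$$
\ell(1-\theta)C\le\int_0^1V\le\int_0^1\Big[bs+a\sum_{j\ge0}(L-s-j)_+\Big]ds=\frac{b+aL^2}{2}=\frac b{2\theta}.
$$

This gives $C\le k/(2\theta\ell)$. The second inequality is an equality exactly when $b\le\mu$, so assume this. If $L$ is an integer, then $V$ is constant and (B.1) makes the first inequality an equality. Otherwise $V'\ne0$ almost everywhere. At such points $z=1$ is not a minimizer in (6), because $I'(1)=0$, and so $\ell\rho_*<V$. Finally, $L+1=k/(p\beta)$. ∎

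### B2. Collapse of the resource

Call a solution *$\delta$-prepared* if $u(0)=0$, if $u\ge0$ and $\frac23\le v\le1$ on $[-\tau,0]$, and if

$$
\int_{-\tau}^0(1-xv)\,dt\le\delta\tau .
$$

**Lemma 3.** *Fix an integer $m>L+1$ and let $\tau^{-1}\log\tau\le\delta\le1$. For $0\le s\le m$, every $\delta$-prepared solution satisfies*

$$
u(\tau s)=\tau[\max(-bs,\,as-k)+O(\delta)], \tag{B.2}
$$

$$
\log v(\tau s)\ge-\tau[V(s)+O(\delta)], \tag{B.3}
$$

*and (B.3) holds with equality for $L+1\le s\le m$. The implied constants may depend on $m$, but not on $\delta$, $\tau$ or the solution.*

**Proof.** Since $f(v)\le\gamma v$, we have $\dot v\ge\gamma(x_\tau v_\tau-v)$. On $[0,\tau]$ this gives $v\ge\frac13$ and $\int_0^\tau(1-v)\le\delta\tau+1/\gamma$. Hence $u(t)=-bt+O(\delta\tau)$ there. As $x\le\min(1,e^u)$, it follows that $\int_0^\tau xv=O(\delta\tau)$.

Integrating $\dot v\le-\mu v+\gamma x_\tau v_\tau$ gives, for $j\ge1$,

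$$
\mu\int_\tau^{(j+1)\tau}v\le1+\gamma\int_0^\tau xv+\gamma\int_\tau^{j\tau}v .
$$

By induction $\int_\tau^{m\tau}v=O(\delta\tau)$, which proves (B.2). Consequently

$$
\log x(\tau s)=-\tau[U(s)+O(\delta)],\qquad U(s)=\min\big(bs,(k-as)_+\big).
$$

Apply variation of constants to (2) from time $\tau$, with loss rate $\mu+\nu v$. For $1\le s\le m$ we get

$$
v(\tau s)=e^{O(\delta\tau)}\left[e^{-\mu\tau(s-1)}+\tau\int_1^s e^{-\tau[\mu(s-s')+U(s'-1)]}\,v(\tau(s'-1))\,ds'\right].
$$

Define $Y=0$ on $[0,1]$ and, for $s\ge1$,

$$
Y(s)=\min_{1\le s'\le s}[\mu(s-s')+U(s'-1)+Y(s'-1)].
$$

Induction over unit intervals shows that $Y$ is Lipschitz on $[0,m]$ and that $\log v(\tau s)=-\tau[Y(s)+O(\delta)]$. For the upper bound, use the maximum of the integrand and $\log\tau\le\delta\tau$. For the lower bound, integrate over an interval of length $1/\tau$ containing a minimizer, or use the first term if $s<1+1/\tau$.

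It remains to compute $Y$. By its recursion, $Y(1+s)$ is the least cost of a route from $[0,1]$ to $1+s$. A route consists of jumps $s'\to s'+1$, costing $U(s')$, and waits, costing $\mu$ per unit length, and it begins with a jump. Since $U$ is nonincreasing on $[1,\infty)$, we may move all waiting to just after the first jump.

The first jump and the wait reach $1+\sigma$ at least cost $h(\sigma)$, and $U(1+\sigma)=a(L-\sigma)_+$. If $j$ denotes the number of later jumps, then

$$
Y(1+s)=\min_{j\in\mathbb Z,\ 0\le j\le s}\Big[h(s-j)+a\sum_{i=1}^j(L-s+i)_+\Big].
$$

The bracket is at most $W(s-j)$, with equality when $s\ge L$. Also $Y(1+s)\le h(s)\le W(s+i)$ for all $i\ge0$. Thus $Y(1+s)\le V(s)$, with equality for $s\ge L$. ∎

### B3. Recovery and return

We use three comparison facts. For the first two, fix $\omega\in(0,1)$ and $1<\lambda<\gamma/(\mu+\nu\omega)$. Let $B$ be sufficiently large in terms of $\omega$ and $\lambda$.

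**(a)** A bound $v\ge v_0$, with $0<v_0\le\omega$, that holds on a full delay interval persists as long as $x_\tau\ge1-1/B$. Indeed, at $v=v_0$ we have $\dot v\ge v_0[\gamma(1-1/B)-\mu-\nu\omega]>0$.

**(b)** If $v\ge v_0$ and $x\ge1-1/B$ on $[t_1,t_2]$, then $v\ge\min(\lambda v_0,\omega)$ on $[t_1+\tau+B,\,t_2+\tau]$. Indeed, on $[t_1+\tau,t_2+\tau]$ we have $\dot v\ge-(\mu+\nu\omega)v+\gamma(1-1/B)v_0$ whenever $v\le\omega$.

**(c)** Suppose that $0\le q\le Q$ on $[t_1-\tau,t_1]$, and that afterwards

$$
\dot q\le-\tfrac\nu2q+A(t)(q_\tau+\varepsilon-q),\qquad 0\le A\le2\gamma .
$$

Then $q(t)\le Qe^{-c(t-t_1)/\tau}+4\gamma\varepsilon/\nu$. This is a form of Halanay's inequality [18]. The stated bound is a supersolution if $\tau\ge1$ and $c+2\gamma(e^c-1)\le\nu/2$.

Fix an integer $n_0\ge L+2$ and put $\theta_1=(1+\theta)/2$. By Lemma 2 we can fix $\rho_1,\rho_2$ with

$$
\frac{V_+}{\ell}<\rho_1<\rho_2<\frac{V_-}{\ell(1-\theta)} .
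$$

**Lemma 4.** *There is $\delta_0>0$ such that, for large $\tau$ and every $\delta_0$-prepared solution, $u$ has a first zero $T$ after $n_0\tau$. Moreover, $\rho_2\tau^2\le T=O(\tau^2)$, and $u\ge c\tau$ on $[n_0\tau,T-\tau]$. On $[\rho_1\tau^2,T]$ we have $v\ge\theta_1$, $\dot u\le-b/2$ and*

$$
1-v(t)\le e^{-c(t-\rho_1\tau^2)/\tau}+e^{-c\tau}. \tag{B.4}
$$

**Proof.** Choose $\eta>0$ so that $(V_++\eta)/\ell<\rho_1$ and $\rho_0:=(V_--2\eta)/\ell>(1-\theta)\rho_2$. Put $t_0=(n_0+1)\tau$. For small $\delta_0$, Lemma 3 gives

$$
u\ge a\tau/2,\qquad e^{-\tau(V_++\eta)}\le v\le e^{-\tau(V_--\eta)}\qquad\text{on }[n_0\tau,t_0].
$$

The function $\exp[-\tau(V_--\eta)+\ell t/\tau]$ is a supersolution of $\dot v=-\mu v+\gamma v_\tau$. Hence $v\le e^{-\eta\tau}$ on $[t_0,\rho_0\tau^2]$. For $t\ge t_0$ it follows that

$$
u(t)\ge a\tau/3+a(t-t_0)-k(t-\rho_0\tau^2)_+ .
$$

The right side is concave. At $t=\rho_2\tau^2$ it equals $k[\rho_0-(1-\theta)\rho_2]\tau^2+O(\tau)$. Therefore $u\ge a\tau/3$ on $[n_0\tau,\rho_2\tau^2]$.

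By (a), $v\ge e^{-\tau(V_++\eta)}$ on this whole interval. Choose $\omega$ small and $\lambda$ close enough to $e^\ell$ that $(V_++\eta)/\log\lambda<\rho_1$. Repeated use of (b) gives $v\ge\omega$ from time $\tau^2(V_++\eta)/\log\lambda+O(\tau)$ until $\rho_2\tau^2$. A bounded number of further uses, now with $\omega=\theta_1$, gives $v\ge\theta_1$ on $[\rho_1\tau^2-\tau,\rho_2\tau^2]$.

While $v\ge\theta_1$ we have $\dot u\le-b/2$, so $u\ge0$ implies $u_\tau\ge b\tau/2$. By (a), the bound $v\ge\theta_1$ thus persists until $u$ vanishes. Since $u(t)\le at$, this happens at a time $T=O(\tau^2)$. The lower bound on $u$ up to $T-\tau$ follows as well.

Finally, on $[\rho_1\tau^2,T]$ the function $w=1-v$ satisfies

$$
\dot w=-(\gamma+\nu v)w+\gamma(1-x_\tau v_\tau)\le-\tfrac\nu2w+\gamma(w_\tau+e^{-c\tau}-w). \tag{B.5}
$$

Now (c) gives (B.4). ∎

### B4. Existence and stability

Let

$$
\Sigma=\{\phi\in C[-\tau,0]:1-1/\tau\le\phi\le1\},
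$$

with the supremum norm. Attach to $\phi$ the history $v=\phi$, $u(t)=\int_0^t(a-k\phi)$. Then $u(t)\ge b|t|/2$ on $[-\tau,0]$, so the solution is $\delta$-prepared with $\delta=\tau^{-1}\log\tau$.

By Lemma 4, the history at time $T$ of any $\delta_0$-prepared solution is of this form. In particular, $\Pi(\phi)=v(T+\cdot)$ maps $\Sigma$ into itself.

**Lemma 5.** *For large $\tau$, the map $\Pi$ has Lipschitz constant at most $e^{-c\tau}$.*

**Proof.** Move $\phi$ at unit speed along a segment in $\Sigma$, and denote derivatives along the segment by hats. They exist by the method of steps. The return time is differentiable because $u>0$ on $[n_0\tau,T)$ and $\dot u(T)\le-b/2$. With $q=\hat v/v$ and $A=\gamma x_\tau v_\tau/v>0$, the variational equations are

$$
\dot{\hat u}=-kvq,\qquad \dot q=-\nu vq+A\,[q_\tau+(1-x_\tau)\hat u_\tau-q]. \tag{B.6}
$$

Let $Q_j$ be the larger of $1$ and the supremum of $|q|$ on $[-\tau,\min(j\tau,T)]$. Then $Q_0\le2$, and $|\hat u|\le k(T+\tau)Q_j$ on the same interval. By (B.6), $|q|$ decreases whenever it exceeds $|q_\tau+(1-x_\tau)\hat u_\tau|$. Hence

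$$
Q_{j+1}\le[1+O(\tau^2)\varepsilon_j]\,Q_j ,
$$

where $\varepsilon_j=1$ for $j\le n_0$ and, by Lemma 4, $\varepsilon_j=e^{-c\tau}$ for $j>n_0$. There are $O(\tau)$ steps. So $|q|$ and $|\hat u|$ are bounded by a fixed power of $\tau$ up to time $T$. The same holds for $\hat T=-\hat u(T)/\dot u(T)$.

On $[\rho_1\tau^2,T]$ we have $v\ge\frac12$ and $A\le2\gamma$. Applying (c) to $|q|$ gives $|q|\le e^{-c\tau}$ on $[T-\tau,T]$. By (B.4) and the identity in (B.5), also $|\dot v|\le e^{-c\tau}$ there. The derivative of $\Pi$ along the segment is $\hat v(T+\cdot)+\dot v(T+\cdot)\hat T$, which is therefore exponentially small. ∎

The set $\Sigma$ is closed, so $\Pi$ has a unique fixed point $\phi_*$. It gives a periodic solution whose orbit attracts every $\delta_0$-prepared solution. Its minimal period is $T$, because $u(0)=0$ and $u>0$ on an interval longer than $T/2$.

On this orbit $v<1$, since $v=1$ would force $\dot v<0$ at a maximum. Together with (B.4), this puts $\phi_*$ in the interior of $\Sigma$. By continuous dependence and transversality, any solution starting near the orbit later crosses $u=0$ with a history in $\Sigma$ near $\phi_*$. Lemma 5 then gives orbital asymptotic stability.

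Now take $\delta_1=\frac14\min(\delta_0,1-\theta,\frac12)$ and a history as in Theorem 2. The inequality $\dot v\ge\gamma(x_\tau v_\tau-v)$ gives $v\ge1-2\delta_1\ge\theta_1$ on $[0,\tau]$. As in Lemma 4, this bound persists, with $\dot u\le-b/2$, until the first zero $t_*$ of $u$. Thus

$$
\int_{t_*-\tau}^{t_*}(1-xv)\,dt\le3\delta_1\tau+2/b\le\delta_0\tau .
$$

The solution shifted by $t_*$ is $\delta_0$-prepared, so it is attracted to the cycle.

### B5. Period and averages

From now on we consider the periodic solution, for which Lemma 3 holds with $\delta=\tau^{-1}\log\tau$. That lemma on $[0,(n_0+1)\tau]$, followed by (a) up to time $T$, gives

$$
\min v=\exp[-V_+\tau+O(\log\tau)]. \tag{B.7}
$$

Let $S_n$ be a sum of $n$ independent exponential variables of mean one. We use two standard facts [19, Theorems 2.2.3 and 4.3.1].

- The Chernoff bounds: $\mathbb P(S_n\ge nz)\le e^{-nI(z)}$ for $z\ge1$, and $\mathbb P(S_n\le nz)\le e^{-nI(z)}$ for $0<z\le1$.
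- The theorems of Cramér and Varadhan: $n^{-1}\log\mathbb E\,e^{-nF(S_n/n)}\to-\min_{z>0}[F(z)+I(z)]$ for bounded continuous $F$.

We also need an iteration bound. Suppose that absolutely continuous functions $0\le g_j\le M$ on $[\xi_0,\xi_1]$ satisfy $g_{j+1}'\le\kappa(g_j-g_{j+1})$ almost everywhere, for $0\le j<n$. Extend them by $M$ to the left of $\xi_0$. Integration gives $g_{j+1}(\xi)\le\mathbb E\,g_j(\xi-S_1/\kappa)$, and hence

$$
g_n(\xi)\le\mathbb E\,g_0(\xi-S_n/\kappa). \tag{B.8}
$$

**Lemma 6.** *Fix $0<\rho\le\rho_1$ and $0\le s\le1$, and put*

$$
\Psi=\Phi(\rho,s-\rho/\mu)=\min_{z>0}[V(s-\rho z/\mu)+\rho I(z)]-\ell\rho .
$$

*As $\tau\to\infty$, the value $v((\lfloor\rho\tau\rfloor+s)\tau)$ tends to $0$ if $\Psi>0$, and to $1$ if $\Psi<0$.*

**Proof.** In both cases we apply (B.8) on $[n_0\tau,(m+2)\tau]$, for a large fixed integer $m$. On this interval, Lemma 3 gives $\log v(\xi)=-\tau V(\xi/\tau)+O(\log\tau)$.

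*Case $\Psi>0$.* Choose $m$ so that $z_1=\mu(m-n_0)/\rho$ satisfies $z_1>1$ and $I(z_1)>\ell$. Since $\dot v\le-\mu v+\gamma v_\tau$, (B.8) applies to $g_j(\xi)=e^{-\ell j}v(j\tau+\xi)$ with $\kappa=\mu$ and $M=1$.

Take $n=\lfloor\rho\tau\rfloor-m$ and $\xi=(m+s)\tau$. If $S_n\le nz_1$, then $\xi-S_n/\mu\ge n_0\tau$, and

$$
g_0(\xi-S_n/\mu)=e^{-nF(S_n/n)+O(\log\tau)},\qquad F(z)=\rho^{-1}V(s-\rho z/\mu).
$$

On the complementary event we use $g_0\le1$. It follows that

$$
v(n\tau+\xi)\le e^{-\tau(\Psi+o(1))}+e^{-n(I(z_1)-\ell)}\to0 .
$$

*Case $\Psi<0$.* Let $z$ attain the minimum and put $\kappa=\mu/z$. Choose $m$ so that $s_0=m+s-\rho/\kappa>n_0+1$. Choose $\eta>0$ so that $d=\ell-I(z)-2\eta$ satisfies

$$
\rho d>V(s_0)+\eta .
$$

With $A=\gamma x_\tau v_\tau/v$, the inequality $A\ge\kappa[1+\log(A/\kappa)]$ gives

$$
\frac{d}{dt}\log v=-\mu-\nu v+A\ge\kappa\left[\ell-I(z)+\log x_\tau+\log v_\tau-\log v\right]-\nu v .
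$$

By Lemma 4, $\log x_\tau\ge-\eta$ on $[(n_0+1)\tau,T]$. Put $\omega_0=\min(\frac12,\kappa\eta/\nu)$. Wherever $v\le\omega_0$ on that interval,

$$
\frac{d}{dt}\log v\ge\kappa(d+\log v_\tau-\log v). \tag{B.9}
$$

For $j\le\rho\tau$ define

$$
\chi_j=\min\big(jd-\tau(V(s_0)+\eta),\ \log\omega_0\big),\qquad g_j(\xi)=\big(\chi_j-\log v(j\tau+\xi)\big)_+ .
$$

All times involved lie before $T$, as $\rho\le\rho_1<\rho_2$. Where $g_{j+1}>0$, inequality (B.9) applies. Since $\chi_{j+1}\le\chi_j+d$, we get $g_{j+1}'\le\kappa(g_j-g_{j+1})$ almost everywhere. By (B.7) we may take $M=(V_++1)\tau$. Also, $g_0(\xi)=0$ for $|\xi/\tau-s_0|\le2\eta'$, with a small fixed $\eta'>0$.

Fix an integer $i\ge0$ and take $n=\lfloor\rho\tau\rfloor-m-i$. For large $\tau$ we have $\chi_n=\log\omega_0$. For $|\xi/\tau-m-s|\le\eta'$, (B.8) and the Chernoff bounds give

$$
g_n(\xi)\le M\,\mathbb P\big(|S_n-\rho\tau|\ge\kappa\eta'\tau\big)\to0 .
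$$

Thus $v\ge\omega_0/2$ on the interval of length $2\eta'\tau$ centered at $(\lfloor\rho\tau\rfloor-i+s)\tau$.

Given any $\omega\in(0,1)$, take $\lambda$ as in (b) and choose $i$ with $\lambda^i\omega_0/2\ge\omega$. Each use of (b) advances the interval by $\tau$ and shortens it by the constant $B$. After $i$ uses we obtain $v((\lfloor\rho\tau\rfloor+s)\tau)\ge\omega$. ∎

**Completion of the proof of Theorem 2.** Since $u(T)=u(0)$, we have $(1-\theta)T=\int_0^T(1-v)$. By (B.4), the part of this integral beyond $\rho_1\tau^2$ is $O(\tau)$. Hence

$$
\frac{(1-\theta)T}{\tau^2}=\int_0^{\rho_1}\!\!\int_0^1\big[1-v((\lfloor\rho\tau\rfloor+s)\tau)\big]\,ds\,d\rho+O(1/\tau).
$$

The shear $s\mapsto s-\rho/\mu$ modulo one preserves area. It takes $\{\Psi=0\}$ to the graph of $\rho_*$, which has area zero, and $\{\Psi>0\}$ to $\{\rho<\rho_*(s)\}$. By (B.1), $\rho_*<\rho_1$. Lemma 6 and bounded convergence therefore show that the double integral tends to $\int_0^1\rho_*$. This proves part 1.

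By (B.2), $\int_0^{n_0\tau}(1-x)=\tau/\theta+O(\log\tau)$. By Lemma 4 and $1-x\le e^{-u}$, the integral of $1-x$ over $[n_0\tau,T]$ is $O(1)$. Dividing by $T$ proves part 2.

The first claim of part 3 is (B.7). For the second, (A.1) and part 2 give $\langle v(1-v)\rangle\to0$. So the fraction of the period with $\varepsilon\le v\le1-\varepsilon$ tends to zero for every $\varepsilon>0$. Since $\langle v\rangle=\theta$, the two remaining fractions tend to $1-\theta$ and $\theta$. ∎
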